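# Information Distortion and Deterministic Quantizers: A Proof without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information distortion method sorts a finite set of neural responses into $N$ classes so as to retain as much information about the stimulus as possible. Gedeon, Parker and Dimitrov showed that the maximum over stochastic quantizers is attained by a deterministic one. We derive this theorem from two facts: an average is at most its largest term, and $\log t\le t-1$. The argument is one step of Lloyd's algorithm, applied to a stochastic quantizer. It needs no convexity, no decomposition into vertices and no auxiliary random variable, and it also covers the Gaussian cost function used for physiological data. For a finite stimulus set and responses of positive probability, its equality case shows that all maximizers are deterministic exactly when $N$ is at most the number of distinct conditional stimulus distributions.

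## 1 Introduction

A sensory system produces far more spike patterns than an experimenter can study one at a time. The information distortion method [10] groups the responses $Y$ into a few classes $Y_N$ and judges a grouping by the information $I(X;Y_N)$ that it keeps about the stimulus $X$. Randomized groupings are allowed. The main theorem of Gedeon, Parker and Dimitrov [11, Theorem 4] says that randomization gains nothing.

The usual proofs regard a stochastic quantizer as a mixture of deterministic ones, and then show that mixing cannot create information. In [11] the mixture is built by a greedy procedure, and convexity of mutual information is quoted from [10]. Kurkoski and Yagi [14, Lemma 1] and Geiger and Amjad [12, Theorem 2] combine the same convexity with general results on polytopes. The shortest proof we know of is given by Bhatt, Nazer, Ordentlich and Polyanskiy [4, equation (9)]. They write $Y_N=f(Y,U)$ with $U$ independent of $(X,Y)$, observe that
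$$I(X;f(Y,U))\le I(X;f(Y,U),U)=I(X;f(Y,U)\mid U),$$
and select a value of $U$ that is at least as good as the average. This rests on the construction of $U$, two applications of the chain rule, and the nonnegativity of conditional mutual information.

Our purpose is to remove the mixture altogether. We hold the decoder of the given quantizer fixed and send each response to the class that decodes it best. Of the ingredients just listed, only the comparison with an average and the inequality $\log t\le t-1$, which underlies nonnegativity, remain. The proof also names the deterministic quantizer explicitly.

The reassignment rule is not ours. It is Lloyd's [16], and it was adapted to entropy and related costs in [1, 6, 7, 9] and to Gaussian models in [8]. The lower bound on information given by a fixed decoder is also standard [2]. Two treatments of stochastic assignments come closest to ours. Selim and Ismail [18] use linearity of the clustering cost at fixed centers to prove concavity of the reduced cost. Nguyen and Nguyen [17] derive the reassignment rule for optimal stochastic quantizers from a derivative computation and concavity. The simplification here consists in applying the rule directly to an arbitrary stochastic quantizer, which makes those steps unnecessary.

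Section 2 fixes notation and section 3 states the results. Section 4 presents an example and the Gaussian cost function. Proofs are deferred to section 5, where section 5.1 contains the whole proof of the main theorem. The remaining subsections treat the companion results of [11].

## 2 Background from Information Theory

### 2.1 Basic concepts

Let $X$ and $Y$ take finitely many values, with joint distribution $p(x,y)$. (Remark 5 extends the main theorem to arbitrary $X$.) Responses of probability zero affect none of our cost functions, so we discard them and assume $p(y)>0$. Logarithms are natural, $\log 0=-\infty$, and a term with weight zero is zero.

A *quantizer* $q$ assigns the response $y$ to the class $\nu\in\{1,\dots,N\}$ with probability $q(\nu|y)$. The resulting class $Y_N$ and the stimulus have joint distribution
$$p_q(x,\nu)=\sum_y p(x,y)\,q(\nu|y).$$
A class is *occupied* if $p_q(\nu)>0$. Its *decoder* is then $p_q(x|\nu)=p_q(x,\nu)/p_q(\nu)$. For an unoccupied class we put $p_q(x|\nu)=p(x)$.

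### 2.2 The distortion function

Minimizing the information distortion $I(X;Y)-I(X;Y_N)$ amounts to maximizing
$$D_{eff}(q):=I(X;Y_N)=H(X)+\sum_{x,\nu}p_q(x,\nu)\log p_q(x|\nu).\tag{1}$$
In [11] ties are resolved in favor of the most random quantizer, which gives the problem
$$\text{maximize } H(Y_N|Y)=-\sum_{y,\nu}p(y)q(\nu|y)\log q(\nu|y)\ \text{ among the maximizers of } D_{eff}.\tag{2}$$

## 3 Optimization over the vertices

The set $\Delta$ of all quantizers is a product of simplices. Its vertex set $E$ consists of the deterministic quantizers, which we identify with maps $f$ from responses to classes. Two vertices are *neighbors* if they differ at exactly one response. The main theorem, with the vertex made explicit, reads as follows.

**Theorem 1** *Let $q\in\Delta$. For each $y$, let $f(y)$ be a class $\nu$ that maximizes*
$$c(y,\nu):=\sum_x p(x,y)\log p_q(x|\nu).$$
*Then $D_{eff}(q)\le D_{eff}(f)$. Consequently*
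$$\max_E D_{eff}=\max_\Delta D_{eff}.$$

*Proof.* See section 5.1.

The next result decides when *every* maximizer is a vertex. We say that two responses have the same *type* if they have the same conditional distribution $p(\cdot|y)$. Let $m$ be the number of types, and let $\pi_1,\dots,\pi_m$ be their probabilities.

**Theorem 2**

1. *If $N\le m$, every maximizer of $D_{eff}$ is a vertex. The solutions of (2) are therefore exactly the best vertices.*
2. *If $N>m$, the maximizers are the quantizers under which no class receives two different types. The solutions of (2) are obtained by dividing the $N$ classes into nonempty blocks $B_1,\dots,B_m$ that maximize $\sum_j\pi_j\log|B_j|$, and spreading each response of type $j$ uniformly over $B_j$. None of these solutions is a vertex.*

*Proof.* See section 5.3.

Part 1 is a counterpart of the known facts that optimal codewords are distinct and that cell boundaries carry no mass [5, 13], and its proof follows the same pattern. A version for binary $X$ is sketched in [14].

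The vertex search of [11] stops at a vertex with no better neighbor. Theorem 19 of [11] asserts, under a smallness hypothesis on $p$, that this vertex is a local maximum in $\Delta$. It is known from concave minimization that no such hypothesis is needed [3, 15]. We include a short proof.

**Theorem 3** *Suppose that no neighbor of the vertex $e$ has a larger value of $D_{eff}$. Then $D_{eff}(q)\le D_{eff}(e)$ for all $q\in\Delta$ with $\sum_y\big(1-q(e(y)|y)\big)\le1$. In particular, $e$ is a local maximum in $\Delta$.*

*Proof.* See section 5.4.

## 4 Applications

### 4.1 A synthetic example

Theorem 5 of [11] proposes the following procedure for problem (2). Choose a best vertex $e$, and return it if all its neighbors are worse. Otherwise form the face spanned by $e$ and its tied neighbors, and return the barycenter of a maximal subface on which $D_{eff}$ equals $D_{eff}(e)$. Corollary 8 confirms the first rule for all $N$ and the second for $N\le m$. For $N>m$ the second rule, read literally, can fail.

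Let the responses $1,2,3$ have probabilities $\frac23,\frac16,\frac16$. Let $X=0$ when $Y=1$ and $X=1$ otherwise, so that $m=2$, and take $N=3$. By Theorem 2 the map $e=(1,2,3)$ is a best vertex, and its tied neighbors are $(1,2,2)$ and $(1,3,3)$. On the face that these three vertices span, response 1 stays in class 1 and the other responses use classes 2 and 3. Hence $D_{eff}$ is constant there, and the barycenter has $H(Y_N|Y)=\frac13\log2$. A solution of (2) gives two classes to response 1 and reaches $\frac23\log 2$.

### 4.2 The Gaussian model for physiological data

For stimuli in $\mathbf R^d$, the analysis in [11] retains only the mean $x_y$ and covariance $C_y$ of the stimulus given each response. An occupied class has weights $p_q(y|\nu)=p(y)q(\nu|y)/p_q(\nu)$, and its mean and covariance are
$$\bar x_\nu=\sum_y p_q(y|\nu)x_y,\qquad \bar C_\nu=\sum_y p_q(y|\nu)\big[C_y+(x_y-\bar x_\nu)(x_y-\bar x_\nu)^T\big].$$
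The cost function becomes
$$\tilde D_{eff}(q):=H(X)-\frac12\sum_\nu p_q(\nu)\log\big((2\pi e)^d\det\bar C_\nu\big),\tag{3}$$
where $H(X)$ is a finite constant. In this setting two responses have the same type if they have the same pair $(x_y,C_y)$. The first assertion below is Theorem 16 of [11].

**Theorem 4** *We have $\max_E\tilde D_{eff}=\max_\Delta\tilde D_{eff}$, where the value $+\infty$ is allowed if some $C_y$ is singular. If all $C_y$ are positive definite, Theorems 2 and 3 also hold for $\tilde D_{eff}$.*

*Proof.* See sections 5.2–5.4.

## 5 Analytical results

### 5.1 Maximum at a vertex

**Proof of Theorem 1.** By (1) and the definitions of $p_q$, $c$ and $p_f$,
$$
\begin{aligned}
D_{eff}(q)-H(X)&=\sum_y\sum_\nu q(\nu|y)\,c(y,\nu)\\
&\le\sum_y c(y,f(y))=\sum_{x,\nu}p_f(x,\nu)\log p_q(x|\nu),
\end{aligned}
$$
since an average is at most its largest term. Subtract formula (1) for $f$ and use $\log t\le t-1$. With sums taken over the pairs for which $p_f(x,\nu)>0$,
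$$
\begin{aligned}
D_{eff}(q)-D_{eff}(f)&\le\sum p_f(x,\nu)\log\frac{p_q(x|\nu)}{p_f(x|\nu)}\\
&\le\sum p_f(\nu)\,p_q(x|\nu)-1\le0 .
\end{aligned}
$$
Thus every $q$ is matched or beaten by an element of the finite set $E\subset\Delta$. □

**Remark 5** The proof applies to an arbitrary stimulus space. Take densities with respect to the law of $X$, so that $p(x)=1$ and $p(x,y)=\Pr(Y=y|X=x)$, and read sums over $x$ as integrals against that law. Then (1) holds with $0$ in place of $H(X)$. All the densities are bounded, so $D_{eff}$ is finite and each integral above exists in $[-\infty,\infty)$. No step changes.

### 5.2 The Gaussian cost function

From now on $D$ denotes either $D_{eff}$ (the *discrete case*) or $\tilde D_{eff}$ with all $C_y$ positive definite (the *Gaussian case*). We use the following notation.

- In the discrete case a *model* is any distribution on the stimuli. We put $P_y=p(\cdot|y)$ and $R^q_\nu=p_q(\cdot|\nu)$.
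- In the Gaussian case a *model* is a nondegenerate Gaussian density. We put $P_y=\mathcal N(x_y,C_y)$ and $R^q_\nu=\mathcal N(\bar x_\nu,\bar C_\nu)$. Unoccupied classes receive an arbitrary model.

For a model $g$ let $\ell(y,g)=\mathbf E_{P_y}\log g$. For a list of models $R=(R_1,\dots,R_N)$ let
$$L(q,R):=H(X)+\sum_{y,\nu}p(y)\,q(\nu|y)\,\ell(y,R_\nu).$$

**Lemma 6** *In both cases:*

1. *$L(q,R)\le D(q)$, with equality if and only if $R_\nu=R^q_\nu$ for every occupied class $\nu$.*
2. *$\ell(y,g)\le\ell(y,P_y)$ for every model $g$, with equality if and only if $g=P_y$.*

*Proof.* Let $M$ be a mixture of the distributions $P_y$. In the discrete case, summing over the support of $M$,
$$\mathbf E_M\log g-\mathbf E_M\log M\le\sum_x\big(g(x)-M(x)\big)\le0 .$$
Since $\log t=t-1$ only at $t=1$, the left side vanishes exactly when $g=M$.

In the Gaussian case let $M$ have mean $b$ and covariance $C$, which is positive definite, and let $g=\mathcal N(a,A)$. Then
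$$-2\,\mathbf E_M\log g=d\log2\pi+\log\det A+\operatorname{tr}(A^{-1}C)+(b-a)^TA^{-1}(b-a).$$
In terms of the eigenvalues $\lambda_i>0$ of $A^{-1/2}CA^{-1/2}$, the right side equals
$$\log\big((2\pi e)^d\det C\big)+\sum_i(\lambda_i-1-\log\lambda_i)+(b-a)^TA^{-1}(b-a).$$
The last two terms are nonnegative, and both vanish exactly when $A=C$ and $a=b$.

Taking $M=P_y$ gives part 2. For part 1, take $M=M_\nu:=\sum_yp_q(y|\nu)P_y$ for each occupied class, and compare
$$L(q,R)=H(X)+\sum_\nu p_q(\nu)\,\mathbf E_{M_\nu}\log R_\nu$$
term by term with (1) or (3). □

**Proof of the first assertion of Theorem 4.** Suppose first that all $C_y$ are positive definite. Given $q$, let $f(y)$ maximize $\ell(y,R^q_\nu)$ over $\nu$. Lemma 6 and the comparison of an average with its largest term give
$$D(q)=L(q,R^q)\le L(f,R^q)\le D(f).\tag{4}$$

In general, replace each $C_y$ by $C_y+\varepsilon I$. This replaces each $\bar C_\nu$ by $\bar C_\nu+\varepsilon I$, so as $\varepsilon\downarrow0$ the modified cost tends to $\tilde D_{eff}$ at every quantizer, with limits in $(-\infty,+\infty]$. Since $E$ is finite, the inequality $D(q)\le\max_ED$ passes to the limit. □

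The chain (4) is valid in the discrete case too, where it restates section 5.1.

**Remark 7** Lemma 6 gives $D(q)=\max_RL(q,R)$, so convexity of $D$ follows as a by-product. In the Gaussian case this is Theorem 11 of [11]. The argument there uses Lemma 13 of [11], which asserts that every entry of $\bar C_\nu$ is concave in the weights. That assertion fails off the diagonal: means $(1,-1)$ and $(0,0)$, identity covariances and weights $t,1-t$ produce the entry $t^2-t$. The present argument avoids this step.

### 5.3 The maximum entropy problem

**Proof of Theorem 2, for both cost functions.**

*Part 1.* Let $N\le m$, let $q$ maximize $D$, and put $R=R^q$.

We first show that all $N$ classes are occupied and that their models are distinct. Otherwise the occupied classes carry fewer than $N\le m$ distinct models, so some $P_{y_0}$ is not among them. Choose a list $R'$ of length $N$ containing these models and $P_{y_0}$. Let $f(y)$ maximize $\ell(y,R'_\nu)$ over $\nu$. Every response contributes at least as much to $L(f,R')$ as to $L(q,R)$, and $y_0$ contributes strictly more, by part 2 of Lemma 6. Hence
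$$D(f)\ge L(f,R')>L(q,R)=D(q),$$
which is impossible.

Now suppose that $q(\mu|y)>0$ and $q(\nu|y)>0$ for some $y$ and some $\mu\ne\nu$. Since $q$ is a maximizer, (4) is an equality. So both classes maximize $\ell(y,R_\cdot)$, and $\ell(y,R_\mu)=\ell(y,R_\nu)$. Form $q'$ from $q$ by transferring half of $q(\mu|y)$ to $q(\nu|y)$. All classes remain occupied, and
$$L(q',R)=L(q,R)=D(q)\ge D(q').$$
Lemma 6 now gives $R^{q'}=R$.

Identify a model with its probability vector in the discrete case, and with its first and second moments about the origin in the Gaussian case. The model of a class is then the weighted average of the $P_z$. Therefore, for every class $\kappa$,
$$\sum_zp(z)\,q(\kappa|z)\,(P_z-R_\kappa)=0=\sum_zp(z)\,q'(\kappa|z)\,(P_z-R_\kappa).$$
For $\kappa=\mu$ and for $\kappa=\nu$, the weights in the two sums differ exactly at $z=y$. Subtraction yields $R_\mu=P_y=R_\nu$, contradicting distinctness. So $q$ is a vertex. Every vertex has $H(Y_N|Y)=0$, and thus every maximizer solves (2).

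*Part 2.* Let $N>m$. By Lemma 6,
$$D(q)=L(q,R^q)\le H(X)+\sum_yp(y)\,\ell(y,P_y),$$
with equality exactly when $R^q_\nu=P_y$ whenever $q(\nu|y)>0$. This holds exactly when no class receives two types. Such quantizers exist because $N>m$, so they are the maximizers.

For a maximizer, let $B_j$ be the set of classes that receive type $j$. These sets are nonempty and disjoint. A distribution on $B_j$ has entropy at most $\log|B_j|$, with equality only for the uniform one. Hence
$$H(Y_N|Y)\le\sum_j\pi_j\log|B_j|,$$
with equality exactly when each response is spread uniformly over its block. Every family of $m$ nonempty disjoint blocks is realized by such a uniform maximizer. Enlarging a block increases the sum, so an optimal family uses all $N$ classes. Since $N>m$, some block then has at least two elements, and the solution is not a vertex. □

**Corollary 8** *In the discrete and Gaussian cases, the procedure of section 4.1 returns a solution of (2) whenever $N\le m$. If some best vertex is strictly better than all its neighbors, then $N\le m$.*

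*Proof.* If $N\le m$, a face consisting of maximizers is a single best vertex, which solves (2). If $N>m$, a best vertex keeps the types apart, so it has an empty class or two classes of the same type. Move one response into the empty class, or from one of those two classes to the other. The result is a neighbor that still keeps the types apart and so has the same value. □

### 5.4 Vertex search and local maxima

**Proof of Theorem 3, for both cost functions.** Let $e^{y,\nu}$ be the neighbor of $e$ that sends $y$ to $\nu\neq e(y)$. Put $\delta=\sum_y\big(1-q(e(y)|y)\big)\le1$. Then
$$q=(1-\delta)\,e+\sum_y\sum_{\nu\ne e(y)}q(\nu|y)\,e^{y,\nu}.$$
Indeed, the coefficients are nonnegative with sum one, so both sides are quantizers, and they agree at every entry $(\nu|y)$ with $\nu\ne e(y)$. It follows that $D(q)=L(q,R^q)$ is an average of the values $L(e',R^q)$, where $e'$ is $e$ or one of its neighbors. Each of these satisfies $L(e',R^q)\le D(e')\le D(e)$. □

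## 6 Discussion and Conclusions

The proof of the main theorem consists of two improvements made in turn:

- With the decoder fixed, sending each response to its best class cannot lower the expected log-likelihood of the stimulus.
- With the new classes fixed, replacing the old decoder by their own cannot lower it either.

Once the standard calculus of mutual information is granted, the proof in [4] takes no more room on the page than ours. The gain lies in what must be established beforehand, since section 5.1 starts from the definition (1) and uses no lemma. It also produces the vertex from a table of $N|Y|$ scores, without comparing the information carried by different deterministic quantizers. Finally, because the argument does not use the chain rule, it carries over to the Gaussian cost (3), which is not a mutual information.
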